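\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\nm}[1]{\mathsf{#1}}
\renewcommand{\paragraph}[1]{\par\vspace{0.15cm}\noindent{\bf #1}}

\title{Counting to Ten with Two Spikes:\\ Exact Real-Time Computation under Fixed Unknown Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spiking neural networks in the asynchronous model of Hitron and Parter [ESA'19]. Every edge has a fixed but unknown integer latency, at most a known bound $L$, and self-loops have latency one. The known timer for this model is accurate only up to a factor $\Theta(L)$, and the known synchronizers spend $\poly(L)$ rounds on each simulated round. We ask whether these losses are necessary.

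For deterministic timers driven by a single spike, the loss in accuracy is necessary. No network, of any size, can guarantee a burst of exactly ten spikes, even for $L=2$. A network that guarantees a burst of at least $t\geq 24$ spikes sometimes produces one of $\Omega(Lt)$ spikes.

Our main result is that one more spike removes both losses. Suppose that the input fires in two consecutive rounds at start-up, and is then silent during a warm-up of $\poly(L)$ rounds. Then every binary $q$-state transducer with a silent rest state can be simulated \emph{exactly and in real time} by $\poly(q,L)$ threshold gates. The network reads one bit and writes one bit in every round, and its output is the synchronous output shifted by a fixed lag of $O(L\log L)$ rounds. For timers we obtain the exact duration $t$ with $O(L^2+\log t)$ neurons and lag $O(L)$. The two start-up spikes can be replaced by a single random neuron. In that case the entire execution is exact with probability $1-\delta$, after a warm-up of $\poly(L)\log(2/\delta)$ rounds.
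\end{abstract}

\section{Introduction}

Nervous systems respond to the timing of individual spikes, although the axons that carry these spikes have widely different delays. A neural circuit cannot look its delays up, and any clock it might use to measure them is wired from the same axons. This paper asks how much temporal precision is possible in that situation.

We use the discrete model of \emph{spiking neural networks} \cite{Maa97,LMP17}, in the asynchronous form introduced by Hitron and Parter \cite{HP19}. A network is a weighted directed graph of memoryless threshold gates, each either excitatory or inhibitory. A spike needs $\ell(e)\in\{1,\dots,L\}$ rounds to cross an edge $e$. Self-loops have latency one.

\textbf{Remark.} The designer knows only $L$. An adversary sees the network and then chooses the latencies, which stay fixed. Weights and thresholds never change either. Whatever a network learns about its latencies must be stored in its firing activity.

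\subsection{Measuring Time under Unknown Latencies}

We start from the neural timer problem of \cite{HP19}. Since spikes take an unknown time to reach the output, we allow the response to come late. We still require its duration to be exact.

\begin{center}
\fbox{\parbox{0.93\textwidth}{Given $t$ and $L$, design a small network with input $x$ and output $y$ such that every latency function has a \emph{lag} $D$ with the following property: $y$ fires in round $\tau+D$ iff $x$ fired in one of the rounds $\tau-t,\dots,\tau-1$.}}
\end{center}

When $L=1$, the optimal deterministic size is $\Theta(\log t)$ \cite{HP19}. For general $L$, the same paper gives a timer with $O(L\log t)$ neurons whose duration is anywhere between $\Theta(t)$ and $\Theta(Lt)$.

It is tempting to prove that the factor $L$ is necessary by multiplying all latencies by $L$. This fails because self-loops do not scale. An inhibitory neuron with a self-loop can fire in every second round whatever the latencies are, so the network does own a perfect clock. Our first result is that the adversary can make all such clocks useless at once.

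A \emph{burst} is a maximal run of consecutive spikes. A spike train is \emph{plain} if the first and last spikes of all its bursts lie in rounds of one and the same parity. A single spike is plain, and so is any train that fires only in even rounds. To make the lower bound robust, we let the input begin with a fixed \emph{preamble}, and we give the network any amount of time to prepare.

\begin{theorem}[Lower Bound for Deterministic Timers]\label{thm:lower}
Let $\cN$ be a deterministic network of any size, with input $x$ and output $y$.
\begin{enumerate}
\item[(1)] For every plain input there are latencies in $\{1,2\}$ under which every finite burst of every neuron has odd length.
\item[(2)] Fix a plain, possibly empty, preamble within rounds $0,\dots,B-1$, where $B\geq1$. Let $W\geq B$ and $t\geq4(B+5)$. A \emph{test} consists of latencies at most $L$, and of an input formed by the preamble and one further spike in a round $\geq W$. If in every test $y$ fires in $t$ consecutive rounds, then in some test it fires in at least $\frac{t(L-3)}{4(B+5)}$ consecutive rounds. The same holds for the number of rounds in which $y$ stays silent right after the last input spike.
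\end{enumerate}
\end{theorem}

So a single spike cannot make a deterministic network count to ten, and the factor $\Theta(L)$ in the timer of \cite{HP19} is optimal.

\paragraph{Does a Second Spike Help?}
The shortest train that is not plain is a \emph{doublet}, two spikes in consecutive rounds. We show that one doublet in the lifetime of the network brings the timing error down to zero. All our upper bounds hold in each of two modes.
\begin{itemize}
\item \emph{Doublet mode.} The network is deterministic. The input fires in rounds $0$ and $1$, and is then silent until the end of a \emph{warm-up} of $W$ rounds.
\item \emph{Coin mode.} The network has one random neuron, which fires with probability $1/2$ in each round. The input is silent during a warm-up of $W\log(2/\delta)$ rounds. With probability at least $1-\delta$, the guarantee holds for all rounds and all inputs together. The network does not depend on $\delta$.
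\end{itemize}
After the warm-up the input is arbitrary.

\begin{theorem}[Exact Timers]\label{thm:timer}
For all $t$ and $L$, in either mode, there is an exact timer with $O(L^2+\log t)$ neurons, lag $O(L)$ and $W=\poly(L)$.
\end{theorem}

The duration is exact even when $t$ is much smaller than the latency of every edge between distinct neurons. The lag is optimal up to a constant, since the edges leaving $x$ may have latency $L$. The term $\log t$ is needed by deterministic networks already for $L=1$ \cite{HP19}. Theorems~\ref{thm:lower} and~\ref{thm:timer} also separate randomized from deterministic networks. In \cite{HP19} a random neuron saves space. Here it solves a problem that deterministic networks of unlimited size cannot solve on the same inputs.

The constructions use inhibitory self-loops, and they have to (see Appendix~\ref{app:intro}).

\begin{observation}\label{obs:inhib}
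If $\cN$ has no inhibitory self-loop, then Theorem~\ref{thm:lower}(2) holds for every preamble, plain or not.
\end{observation}

\subsection{Simulation without Slowdown}

The usual remedy for asynchrony is a synchronizer \cite{Awe85}, which replaces each round by a long \emph{phase}. In \cite{HP19} a phase lasts between $\Theta(L^3)$ and $\Theta(L^4)$ rounds. A network that makes one step per phase needs its input to slow down as well, so it cannot process a spike train that carries information in every round. We show that the input does not have to slow down.

We describe the desired behavior by a finite-state \emph{transducer}, which reads one bit and writes one bit per round. It starts in a \emph{rest state}, in which it stays and writes $0$ as long as it reads $0$. A network simulates it \emph{in real time} if it produces the same output train up to a fixed lag (Definition~\ref{def:rt}).

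\begin{theorem}[Real-Time Simulation]\label{thm:automata}
Every $q$-state transducer can be simulated in real time, in either mode, with $O(q^3L\log L+L^2\log^2L)$ neurons, lag $O(L\log L)$ and $W=\poly(L)$.
\end{theorem}

It is classical that synchronous threshold networks realize all finite automata \cite{Kle56,Min67}. By Theorem~\ref{thm:automata}, this remains true, round for round, when an adversary chooses the latencies. By Theorem~\ref{thm:lower}, it is false with neither a preamble nor randomness.

Both upper bounds come from one construction. A \emph{block circuit of length $P$} is a threshold circuit that maps a state and $P$ input bits to the corresponding $P$ output bits and the next state.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that a transducer has a block circuit of length $P$, size $S$ and depth $h\geq1$, where $8\mid P$ and $P\geq40hL$. Then it can be simulated in real time, in either mode, with $O(S+P^2)$ neurons, lag at most $2P$ and $W=\poly(P)$.
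\end{theorem}

A synchronous network with $n$ neurons may have $2^n$ states, so Theorem~\ref{thm:automata} can be costly. Theorem~\ref{thm:main} is efficient whenever the transducer can be parallelized. Some condition of this kind is necessary (see Appendix~\ref{app:intro}).

\begin{observation}\label{obs:parallel}
If a transducer is simulated in real time in doublet mode with $N$ neurons and lag at most $D$, then its first $T$ outputs are computed from its first $T$ inputs by a threshold circuit of depth $O(1+(T+D)/L)$ and size $\poly(N,T,D,L)$.
\end{observation}

If phases are acceptable, the same construction handles every deterministic network at linear cost.

\begin{corollary}[Synchronizer]\label{cor:sync}
Every deterministic synchronous network with $n$ neurons and constant inputs can be simulated by $O(n+L^2)$ neurons, one round per phase. Each phase lasts exactly $P=O(L)$ rounds, where $P$ is the same for all latency functions. The simulation works in either mode, with the doublet given on an extra input, and it starts after a warm-up with $W=\poly(L)$.
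\end{corollary}

Measured in units of $L$, the time overhead is thus $O(1)$, compared with $O(L^3)$ in \cite{HP19}. The synchronizer of \cite{HP19} is smaller, with $O(n+L\log L)$ neurons, and it needs no warm-up, doublet or coin.

\paragraph{Our Approach.}
The network performs experiments on itself. The doublet lets it choose whether a period-two oscillator fires in even or in odd rounds. Two such oscillators give a path whose unknown latency can be increased by exactly one round on demand. From these paths we build a clock with a prescribed period $P$, and then $P$ samplers that read the input in $P$ consecutive rounds. The samplers turn the fast input into slow blocks, which can be processed without precise timing. A similar mechanism turns blocks back into a spike train.

\paragraph{Additional Related Work.}
Hitron, Parter and Perri \cite{HPP20} let the latencies vary over time. They show that the assumption on self-loops is necessary in that model, and give a synchronizer whose overheads are polynomial in $L$ and in the maximum in-degree. Our upper bounds need fixed latencies. For logic circuits with unbounded delays, strong limitations were proved by Martin \cite{Mar90} and by Manohar and Moses \cite{MM17}. We know of no earlier exact timer or real-time simulation under unknown latencies.

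Several of our ingredients are familiar from other settings. Tuning a delay line until two signals coincide is the principle of the delay-locked loop \cite{Raz18}. Master--slave registers and serial-to-parallel conversion are standard in hardware. There, however, an adjustable delay and a reference clock are supplied as components, whereas we must build both. Processing an automaton in blocks by parallel prefix is due to Ladner and Fischer \cite{LF80}. The role of the greatest common divisor of loop lengths in neural circuits was studied by Kanter et al.\ \cite{KKV11}.

\subsection{Preliminaries}

\textbf{Network Dynamics.} Throughout, $L\geq2$. A \emph{latency function} $\ell$ gives every edge a value in $\{1,\dots,L\}$ and every self-loop the value $1$. We write $v^\tau=1$ if $v$ fires in round $\tau$, and $v^\tau=0$ otherwise. All neurons are silent in negative rounds, and input neurons have no incoming edges. For a threshold gate $v$ with threshold $b(v)\geq0$, the designer chooses $v^0$, and for $\tau\geq1$,
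\begin{equation}\label{eq:rule}
v^\tau=1\iff I_v(\tau)+w(v,v)\,v^{\tau-1}\geq b(v),\qquad\text{where}\quad I_v(\tau)=\sum_{u\neq v}w(u,v)\,u^{\tau-\ell(u,v)}.
\end{equation}
The weights leaving a neuron are all nonnegative (it is \emph{excitatory}) or all nonpositive (it is \emph{inhibitory}). Our random neuron is the sigmoidal neuron of \cite{HP19} with no incoming edges and threshold $0$. The latencies are chosen before its coins are tossed.

\textbf{Notation.} We specify a gate by an expression such as $v=[2u+v-k\geq1]$. This gate has threshold $1$, an edge of weight $2$ from $u$, a self-loop of weight $1$, and an edge of weight $-1$ from $k$. For an excitatory $u$, we write $u^-$ for an inhibitory gate $[u\geq1]$. The gates we construct are silent in round $0$ unless stated otherwise.

\textbf{Transducers.} For a transducer $\cM$ and a spike train $\chi$, let $\cM(\chi)^\tau$ be the bit written on reading $\chi^\tau$ (and $0$ for $\tau<0$). A block circuit may use any binary code for the states in which the rest state is all zeros. Its size counts gates and inputs. Fan-in and weights are unrestricted.

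\begin{definition}[Real-Time Simulation]\label{def:rt}
A network with input $x$ and output $y$ \emph{simulates $\cM$ in real time} with lag at most $D^*$ if every latency function has an integer $0\leq D\leq D^*$ such that
\[
y^\tau=\cM(\chi)^{\tau-D}\qquad\text{for all }\tau
\]
and all trains $\chi$ that are silent during the warm-up. In coin mode, $x$ fires according to $\chi$. In doublet mode it also fires in rounds $0$ and $1$.
\end{definition}

\section{Lower Bound for Deterministic Timers}\label{sec:lower}

We say that $v$ \emph{rises} in round $\tau$ if $v^{\tau-1}<v^\tau$, and \emph{falls} in round $\tau$ if $v^{\tau-1}>v^\tau$. A plain input has a parity $\pi(x)\in\{0,1\}$ such that it rises only in rounds $\equiv\pi(x)$ and falls only in the other rounds. (Congruences in this section are modulo $2$.) The adversary will force the same pattern on every neuron.

\paragraph{The Latencies.}
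For a gate $v$, let $\pi(v)=1-v^0$. For an edge $(u,v)$ with $u\neq v$, define $c(u,v)\in\{1,2\}$ by
\[
c(u,v)\equiv\begin{cases}\pi(v)-\pi(u)&\text{if }w(u,v)>0,\\ \pi(v)-\pi(u)+1&\text{if }w(u,v)<0.\end{cases}
\]
For odd $m$, let $\ell_m(u,v)=m\cdot c(u,v)$. This has the same parity as $c(u,v)$.

\begin{claim}\label{clm:parity}
Under $\ell_m$, every neuron $v$ rises only in rounds $\tau\equiv\pi(v)$ and falls only in rounds $\tau\not\equiv\pi(v)$.
\end{claim}
\begin{proof}
We use induction on $\tau$. The claim holds for the input by assumption, and for gates in rounds $\tau\leq1$ by the choice of $\pi$. Let $v$ be a gate and $\tau\geq2$.

Suppose that $\tau\not\equiv\pi(v)$. If $w(u,v)>0$, then $\tau-\ell_m(u,v)\not\equiv\pi(u)$, so $u$ does not rise in that round. If $w(u,v)<0$, then $\tau-\ell_m(u,v)\equiv\pi(u)$, so $u$ does not fall in that round. Hence $I_v(\tau)\leq I_v(\tau-1)$. Now let $v^{\tau-1}=0$. Since $v$ does not fall in round $\tau-1$, also $v^{\tau-2}=0$. The self-loop therefore contributes equally in rounds $\tau-1$ and $\tau$, and Eq.~\eqref{eq:rule} gives $v^\tau=0$. So $v$ does not rise.

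If $\tau\equiv\pi(v)$, the same reasoning gives $I_v(\tau)\geq I_v(\tau-1)$. Then $v^{\tau-1}=1$ implies $v^{\tau-2}=1$, and hence $v^\tau=1$.
\end{proof}

Under $\ell_1$, a rise and the next fall are thus an odd number of rounds apart. This proves Theorem~\ref{thm:lower}(1).

\paragraph{Stretching an Execution.}
Fix an odd $m\geq5$, and let \emph{window} $k$ consist of the rounds $km+j$, with \emph{positions} $0\leq j<m$. An edge between distinct neurons connects equal positions of different windows. Assume that the input is plain, and silent in the last four positions of every window. We show that every neuron repeats itself at the end of each window.

\begin{claim}\label{clm:ends}
Under $\ell_m$, for every neuron $v$ and every $s=km+m-3$:
\begin{enumerate}
\item[(i)] $v^{s}=v^{s+2}$;
\item[(ii)] $v^{s-1}\leq v^{s+1}$ if $s\equiv\pi(v)$, and $v^{s-1}\geq v^{s+1}$ otherwise.
\end{enumerate}
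\end{claim}
\begin{proof}
Both parts are trivial for the input and for $k<0$. We use induction on $k$. Let $v$ be a gate. For an edge $(u,v)$ with $u\neq v$, the round $s'=s-\ell_m(u,v)$ has position $m-3$ in an earlier window. If the weight is positive, then $s'\equiv\pi(u)$ iff $s\equiv\pi(v)$. If it is negative, then $s'\not\equiv\pi(u)$ iff $s\equiv\pi(v)$, and the sign reverses the inequality. Summing over $u$ shows that (i) and (ii) hold with $I_v$ in place of $v$. Note that Eq.~\eqref{eq:rule} applies in round $s-1\geq1$.

Let $s\equiv\pi(v)$. If $v^{s-1}=1$, then $v^{s-2}=v^s=1$ by Claim~\ref{clm:parity}. As $I_v(s+1)\geq I_v(s-1)$, we get $v^{s+1}=1$, which proves (ii). If $v^{s-1}=v^{s+1}$, then (i) follows from $I_v(s)=I_v(s+2)$. Otherwise $v^{s+1}=1$ by (ii), and Claim~\ref{clm:parity} gives $v^s=v^{s+2}=1$. For $s\not\equiv\pi(v)$, exchange $0$ and $1$ and reverse the inequalities.
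\end{proof}

\begin{claim}\label{clm:stretch}
Let $m'\geq m$ be odd. Append to each window $(m'-m)/2$ copies of its last two rounds. The result is an execution under $\ell_{m'}$.
\end{claim}
\begin{proof}
The values in round $0$ are unchanged. The multipliers $c(u,v)$ do not depend on $m$, so $I_v$ has the same value in a copy of a round as in the original. It remains to check the preceding value of $v$. A copy of position $m-1$ follows a copy of position $m-2$, and position $0$ follows position $m-1$ or a copy of it. A copy of position $m-2$ follows position $m-1$, or a copy of it, instead of position $m-3$. These hold the same value by Claim~\ref{clm:ends}(i). So Eq.~\eqref{eq:rule} holds in every round.
\end{proof}

\paragraph{Proof of Thm.~\ref{thm:lower}(2).}
Let $m$ be the odd number in $\{B+4,B+5\}$. If $L<2m$, the claimed bound is below $t$ and there is nothing to prove. Otherwise let $m'$ be the largest odd integer at most $L/2$. Then $m'\geq m$ and $m'\geq(L-3)/2$.

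Choose $k\geq W$ with the parity of the preamble. Consider the test with latencies $\ell_m$ and last spike in round $km$. Its input is plain, and silent in the last four positions of every window. By Claim~\ref{clm:stretch}, stretching its execution gives the execution of the test with latencies $\ell_{m'}$, the same preamble, and last spike in round $km'$.

An interval of $t$ rounds on which $y$ is constant contains at least $t/m-2\geq t/(2m)$ whole windows. After stretching, $y$ is constant on these windows, which now span at least
\[
\frac{tm'}{2m}\geq\frac{t(L-3)}{4(B+5)}
\]
rounds. If the interval starts in round $km+1$, then $y$ is constant from round $km'+1$ to the end of these windows. This gives both statements.\qed

\section{Construction of Exact Clocks}\label{sec:clock}

In this section and the next, $P$ is as in Theorem~\ref{thm:main}. Until Section~\ref{sec:wake}, we assume that a neuron $\nm{wake}$ fires one doublet, at an arbitrary time, and never fires again.

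\subsection{Warm Up: Slow Computation}

We first collect three components that tolerate unknown latencies by waiting.

\paragraph{Circuits.}
To implement a threshold circuit, use an excitatory and an inhibitory copy of each gate, and add $u^-$ for each input $u$. An always-firing neuron removes negative thresholds. Suppose that the circuit has depth $h$ and that its inputs are constant in rounds $[\tau_1,\tau_2]$. By induction on the depth, its outputs are correct in rounds $[\tau_1+(h+1)L,\tau_2]$.

\paragraph{Latches.}
A latch is a gate $r=[\nm{set}+r-2\,\nm{clear}\geq1]$. It becomes $0$ when a spike of $\nm{clear}$ arrives, and becomes $1$ when only a spike of $\nm{set}$ arrives. Otherwise it keeps its value.

\paragraph{Registers.}
A register with \emph{data} $u$ and \emph{strobe} $\sigma$ is a latch with $\nm{set}=[\sigma+u\geq2]$ and $\nm{clear}=[\sigma-u^-\geq1]$. Suppose that $\sigma$ fires bursts of one or two spikes, more than $4L$ rounds apart. Adding up latencies gives the following property.
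\begin{enumerate}
\item[(R)] If a burst starts in round $s$ and $u$ is constant in $[s-2L,s+L]$, then the register holds that value from round $s+2L$ until the next burst starts. Between rounds $s$ and $s+2L$ it changes at most once.
\end{enumerate}

These components suffice to run a program slowly. A \emph{program} is a constant-length list of instructions. It acts on $O(1)$ integer variables of $O(\log P)$ bits, and on an array of $O(P^2)$ bits, all initially $0$. An instruction loads a constant, adds, subtracts, compares, branches, or accesses the array bit addressed by a variable. In Appendix~\ref{app:controller} we show:

\begin{lemma}[Controller]\label{lem:controller}
Suppose that some neuron fires a single burst of one or two spikes, called the \emph{token}. Then $O(P^2)$ threshold gates can run a given program from that time on, under every latency function. Each instruction takes at least $10L$ and at most $O(L^2\log P)$ rounds. The program has the following interface.
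\begin{itemize}
\item \emph{Control bits.} Each array bit is an excitatory neuron. It fires in every round while the bit is $1$, and is silent while the bit is $0$.
\item \emph{Ports.} Each of two excitatory neurons emits one copy of the token on request, and is silent otherwise. All copies emitted by a port start in rounds of the same parity.
\item \emph{Sensor.} The program can start \emph{watching} one of $O(P^2)$ designated excitatory neurons, and later read whether it has fired since then. Reading takes $O(1)$ instructions. It is reliable unless the first such spike occurs during these instructions.
\end{itemize}
\end{lemma}

After changing a control bit or requesting a token, our programs idle for $Z=\Theta(P^3)$ instructions, with a sufficiently large constant.

\subsection{Tunable Delay Lines}\label{sec:lines}

The next goal is a path whose latency can be changed by a known amount. Switching between two paths does not achieve this, since their latencies are unrelated. We must change the behavior of a single path.

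\paragraph{Oscillators.}
An \emph{oscillator} $k$ is driven by a control bit $\beta$, its \emph{phase bit}, and by a port $\nm{prog}$ shared by all oscillators. It consists of two inhibitory gates,
\[
z=[2\,\nm{prog}+\beta-z\geq2],\qquad k=[-k-z\geq0].
\]
Let a doublet from $\nm{prog}$ reach $z$ in rounds $\tau$ and $\tau+1$. If $\beta=0$, then $z$ fires only in round $\tau$. If $\beta=1$, it fires in both rounds. The gate $k$ is silent when the last spike of $z$ arrives. It fires in the next round, and in every second round after that. The parity of $\tau$ is the same for all requests. Hence, after each request, $k$ fires exactly in the rounds $\equiv\beta+\kappa\pmod2$, where $\kappa$ is an unknown constant of this oscillator. This step is the reason for the doublet: on a single spike, $z$ would behave in the same way for both values of $\beta$.

\paragraph{Stages.}
A \emph{stage} with input $p$ and output $f$ consists of two oscillators $k,k'$ and the gates
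\[
a=[2p+a-k\geq1],\qquad f=[a-k'\geq1].
\]
Suppose that all spikes of $p$ reach $a$ in rounds of one parity class $E$.

If the spikes of $k$ reach $a$ outside $E$, then they cancel the self-loop, and $a$ \emph{copies} the spikes of $p$. If they reach $a$ in $E$, then $a$ copies $p$ in the rounds of $E$ and keeps its value in the other rounds. In this case $a$ \emph{doubles} each spike. Depending on the phase of $k'$, the gate $f$ passes either the spikes that $a$ fires in $E$, or those that it fires outside $E$. The four combinations act as follows. Delays are in addition to $\ell(p,a)+\ell(a,f)$.
\begin{center}
\begin{tabular}{l|cc}
&$f$ passes $E$&$f$ passes the complement of $E$\\ \hline
$a$ copies&delay $0$&no output\\
$a$ doubles&delay $0$&delay $1$
\end{tabular}
\end{center}
In every case the output spikes again lie in one parity class. The controller does not know which phase bits give which entry. But it can recognize the silent entry, and that identifies the others.

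\begin{claim}\label{clm:stage}
Exactly one setting $(\alpha,\alpha')$ of the phase bits of $(k,k')$ blocks the input spikes. If the input is shifted by $e$ rounds, then $(\alpha+e,\alpha'+e+1)$ gives delay $0$ and $(\alpha+e+1,\alpha'+e)$ gives delay $1$, with sums modulo $2$.
\end{claim}
\begin{proof}
For $e=0$ this is the table. Shifting the input and both oscillators by $e$ rounds shifts the behavior of the stage by $e$ rounds.
\end{proof}

\paragraph{Lines and Their Source.}
A \emph{line} is a sequence of stages, each feeding the next. All lines take their input from the gate
\[
g=\Big[\nm{inj}+\sum\nm{ret}-3k_0\geq1\Big].
\]
Here $\nm{inj}$ is the second port, and $k_0=[-k_0\geq0]$ alternates forever without being disturbed. The sum is over the \emph{return gates} of Section~\ref{sec:metronome}. Each of them is silent unless a control bit enables it, and at most two are enabled at once. Call a round \emph{open} if no spike of $k_0$ reaches $g$ in it. After round $L$, the open rounds form one fixed parity class, and $g$ fires only in open rounds.

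\paragraph{Trials.}
The controller learns by \emph{trials}, each of three steps.
\begin{enumerate}
\item Disable all return gates, write the phase bits, and request a doublet from $\nm{prog}$. The oscillators take the prescribed phases. The gate $g$ falls silent, and then so do all lines.
\item Write the other control bits, and start watching a neuron.
\item Request a doublet from $\nm{inj}$. Exactly one of its spikes reaches $g$ in an open round $\tau_0$, and makes $g$ fire. Idle, and then read the sensor.
\end{enumerate}

\begin{lemma}[Tunable Lines]\label{lem:line}
Consider a line with $M$ stages, and let $\lambda\leq2ML$ be the total latency of the path from $g$ through its gates $a$ and $f$. After $4M$ trials, the controller can give the line any \emph{offset} $d\in\{0,\dots,M\}$ in all later trials. This means that its output fires in round $\tau+\lambda+d$ iff $g$ fires in round $\tau$.
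\end{lemma}
\begin{proof}
Keep the return gates disabled, and treat the stages in order. Suppose that stages $1,\dots,j-1$ are set to delay $0$. Then a spike reaches stage $j$ in a round whose parity is the same in all trials. Try the four settings of stage $j$ while watching its output, and store the silent setting $(\alpha_j,\alpha'_j)$.

To obtain offset $d$, give delay $1$ to the first $d$ stages and delay $0$ to the rest. The phase bits of stage $j$ are given by Claim~\ref{clm:stage} with $e=\min\{j-1,d\}$. These settings work for every spike of $g$, since $g$ fires only in open rounds.
\end{proof}

The controller first applies Lemma~\ref{lem:line} to every line in the network.

\subsection{A Metronome with a Prescribed Period}\label{sec:metronome}

We now make $g$ fire exactly once every $P$ rounds. A loop through a tunable line may have latency $\Theta(L^2)$, which can be much larger than $P$. We therefore use two loops whose latencies have greatest common divisor $P$.

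\begin{lemma}[Metronome]\label{lem:metronome}
With $O(P^2)$ neurons and $\poly(P)$ trials, the controller can find settings under which, in every later trial, $g$ fires only in rounds $\equiv\tau_0\pmod P$, and fires in all such rounds after round $\tau_0+O(P^3)$.
\end{lemma}
\begin{proof}
Let $K=cP$ be the least multiple of $P$ that is at least $9L^2$, and let $J=K+P=O(P^2)$. Each of the two loops consists of a line with $3L$ stages, followed by a chain of relay gates $v_1,\dots,v_J$. Each $v_j$ feeds a return gate $\nm{ret}_j=[v_j+\nm{tap}_j\geq2]$, where $\nm{tap}_j$ is a control bit. Let $A_j$ be the latency of the cycle from $g$ back to $g$ through $\nm{ret}_j$, at offset $0$. Then
\[
A_1\leq6L^2+3L\leq K,\qquad A_{j+1}\leq A_j+3L,\qquad A_J>J.
\]
Fix a target $T\in\{K,K+P\}$. The last $j$ with $A_j\leq T$ satisfies $T-A_j<3L$. So some tap $j$ and some offset $d$ give loop latency $A_j+d=T$.

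To recognize such a pair, use one more line, with $2J$ stages and output $\mu$, and watch the gate $[g+\mu\geq2]$. Close a single loop with a candidate pair $(j,d)$, and put $A=A_j+d$. Run one trial for each offset $d'\in\{0,\dots,2J\}$ of the extra line. Call $d'$ a \emph{hit} if the watched gate fires.
\begin{itemize}
\item If $A$ is odd, the spike returns to $g$ in a round that is not open. Then $g$ fires only once, and there is at most one hit.
\item If $A$ is even, $g$ fires in rounds $\tau_0,\tau_0+A,\tau_0+2A,\dots$. The hits are then exactly the offsets in one residue class modulo $A$.
\end{itemize}
Since $T$ is even and $T\leq J$, we have $A=T$ iff two consecutive hits differ by $T$. By trying all candidates, the controller tunes one loop to $K$ and the other to $K+P$.

Now close both loops. Their latencies are even, so $g$ fires exactly in the rounds $\tau_0+(ic+j(c+1))P$ with $i,j\geq0$. Every $n\geq c^2$ has the form $ic+j(c+1)$: write $n=qc+j$ with $0\leq j<c\leq q$, and take $i=q-j$. Finally, $c=O(L)$, so $c^2P=O(P^3)$.
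\end{proof}

All lines and loops in the paper have latency $O(P^3)$. In each of our trials, $g$ either fires once or becomes periodic within $O(P^3)$ rounds, with period $O(P^3)$. The watched neuron is a stage output, or detects a coincidence of two delayed copies of $g$. So it fires within $O(P^3)$ rounds or not at all, and idling for $Z$ instructions makes every reading reliable.

\section{Construction of the Real-Time Simulation}\label{sec:sim}

\subsection{Reading and Writing Single Rounds}

\paragraph{Network Modules.}
We add $2P+1$ lines with $P$ stages each. Their outputs are a \emph{reference} $\rho$, \emph{input strobes} $\sigma_0,\dots,\sigma_{P-1}$, and \emph{output strobes} $\omega_0,\dots,\omega_{P-1}$. Strobe indices are taken modulo $P$. With control bits $\nm{test}$, $\nm{force}_i$ and $\nm{run}$, define
\begin{align*}
x'&=[2x+\rho+\nm{test}\geq2],&\nm{in}_i&=[x'+\sigma_i\geq2],\\
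\nm{out}_i&=[2\omega_i+O_i+\nm{force}_i\geq3],&y'&=\Big[\textstyle\sum_i\nm{out}_i\geq1\Big],\\
\nm{det}&=[y'+\rho\geq2],&y&=[y'+\nm{run}\geq2].
\end{align*}
The gate $x'$ relays $x$, and also relays $\rho$ while $\nm{test}$ is on. The gate $\nm{out}_i$ relays $\omega_i$ when $O_i$ or $\nm{force}_i$ is on. The $O_i$ are registers defined in Section~\ref{sec:pipeline}. They stay silent until $\nm{run}$ is turned on, and so does $y$.

All remaining trials use the metronome. In each of them we shift the origin of time so that, at offset $0$, the spikes of $\rho$ reach $x'$ in rounds $\equiv0\pmod P$. Since all lines are fed by $g$, the phase of a line at a given offset is then the same in all trials.

\begin{lemma}[Alignment]\label{lem:align}
There is an integer $\eta\in(-2L,L)$, depending only on the latencies, such that in $O(P^2)$ trials with $x$ silent the controller finds offsets with the following properties, for every $i$.
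\begin{enumerate}
\item[(1)] Once the strobes are periodic, $\nm{in}_i$ relays exactly those spikes of $x'$ that are fired in rounds $\equiv i\pmod P$. The strobe $\sigma_i$ fires less than $L$ rounds away from these rounds.
\item[(2)] The spikes of $\omega_i$ relayed by $\nm{out}_i$ reach $y'$ in rounds $\equiv i+P/2+\eta\pmod P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Turn $\nm{test}$ on and give $\rho$ offset $i$, so that $x'$ fires in the rounds $\equiv i$. Watch $\nm{in}_i$, and try the offsets $0,\dots,P-1$ for $\sigma_i$. Exactly one of them makes $\nm{in}_i$ fire. Under this offset, $\sigma_i$ fires in the rounds $\equiv i+\ell(x',\nm{in}_i)-\ell(\sigma_i,\nm{in}_i)$.

(2) Turn on $\nm{force}_i$ and no other force bit, and give $\rho$ offset $(i+P/2)\bmod P$. Watch $\nm{det}$, and try the offsets $0,\dots,P-1$ for $\omega_i$. Exactly one of them makes $\nm{det}$ fire. Under this offset, $y'$ fires in the rounds $\equiv i+P/2+\eta$, where
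\[
\eta=\ell(\rho,\nm{det})-\ell(\rho,x')-\ell(y',\nm{det}).\qedhere
\]
\end{proof}

The controller never learns $\eta$. What matters is that $\eta$ is the same for all $i$.

\subsection{Processing the Blocks}\label{sec:pipeline}

\emph{Block} $n$ consists of the values of $x'$ in rounds $nP+i$, for $0\leq i<P$. We say that a neuron holds a value \emph{in slot $s$} of block $n$ if it has that value throughout the rounds
\[
nP+[\,s+3L,\ s+7P/8-L\,].
\]

\paragraph{Detailed Construction.}
Let $X_i$ be a latch that is set by $\nm{in}_i$ and cleared by $\sigma^-_{i-P/8}$. Take the block circuit, and AND each of its outputs with $\nm{run}$. Call the result $C$; it has depth $h+1$. We connect these parts by the registers in the following table. A register with slot $s$ has strobe $\sigma_s$.
\begin{center}
\begin{tabular}{llcl}
Registers&Intended content&Slot&Data\\ \hline
$X'_i$, $i<P/2$&input bit $i$&$3P/4$&$X_i$\\
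$Q$&state before the block&$3P/4$&$Q'$\\
$Q'$&state after the block&$5P/4$&state outputs of $C$\\
$Y_i$, all $i$&output bit $i$&$5P/4$&output $i$ of $C$\\
$Y'_i$, $i\geq P/2$&output bit $i$&$7P/4$&$Y_i$
\end{tabular}
\end{center}
The circuit $C$ takes the state from $Q$. It takes input bit $i$ from $X'_i$ if $i<P/2$, and from $X_i$ otherwise. We set $O_i=Y_i$ for $i<P/2$, and $O_i=Y'_i$ otherwise. Until $\nm{run}$ is turned on, the outputs of $C$ are silent, and so are $Q,Q',Y_i$ and $Y'_i$.

\paragraph{Correctness.}
The next two claims assume that the strobes are periodic and aligned as in Lemma~\ref{lem:align}. Recall that $P\geq40hL$.

\begin{claim}\label{clm:sample}
The latch $X_i$ holds bit $i$ of each block in slot $i$.
\end{claim}
\begin{proof}
Count rounds from $nP$. A clearing spike reaches $X_i$ before round $i-P/8+3L<i$, and the next one reaches it after round $i+7P/8-L$. Between them a setting spike arrives iff $x'$ fired in round $i$. If so, it arrives in $(i,i+2L]$.
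\end{proof}

\begin{claim}\label{clm:transfer}
Consider a circuit of depth at most $h+1$, possibly just a single neuron. Suppose that each of its inputs holds a value in some slot between $s-3P/4$ and $s-P/4$. Then its outputs have the corresponding values throughout $nP+[s-4L,s+4L]$. A register with strobe $\sigma_s$ and such an output as data holds that value in slot $s$.
\end{claim}
\begin{proof}
Count rounds from $nP$. All inputs hold their values in $[s-P/4+3L,\ s+P/8-L]$. The outputs are therefore correct in $[s-P/4+(h+5)L,\ s+P/8-L]$. This contains $[s-4L,s+4L]$, because $P/4\geq(h+9)L$ and $P/8\geq5L$. The strobe fires less than $L$ rounds away from $s$. By (R), the register holds the value in $[s+3L,s+P-L]$.
\end{proof}

After alignment, the controller starts one last trial and never ends it. It uses the offsets of Lemma~\ref{lem:align}, with $\nm{test}$ and all force bits off. While the controller idles, the strobes become periodic. Since $x'$ is silent, all $X_i$ and $X'_i$ are cleared, so all inputs of the block circuit are $0$. Its outputs are then $0$ too, by the definition of the rest state. The controller now turns $\nm{run}$ on and halts. We let the warm-up end at least $4P$ rounds later.

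Until $x'$ fires, all the latches and registers above stay $0$, which is their intended content. We show by induction on $n$ that each holds its intended content in its slot of block $n$. For $X_i$ this is Claim~\ref{clm:sample}. For the registers, in the order of the table, it follows from Claim~\ref{clm:transfer} once we check that the slot differences lie in $[P/4,3P/4]$.
\begin{itemize}
\item From $X_i$ to $X'_i$, with $i<P/2$, the difference is $3P/4-i$.
\item Slot $5P/4$ of block $n-1$ is slot $P/4$ of block $n$. So from $Q'$ to $Q$ it is $P/2$.
\item Through $C$, it is $P/2$ from $Q$ and $X'_i$, and $5P/4-i$ from $X_i$ with $i\geq P/2$.
\item From $Y_i$ to $Y'_i$ it is $P/2$.
\end{itemize}

It remains to examine $y'$ in round $nP+3P/2+i+\eta$. By Lemma~\ref{lem:align}(2), only $\nm{out}_i$ can make it fire in this round. This happens iff $O_i$ fired in round
\[
nP+3P/2+i+\eta-\ell(\nm{out}_i,y')-\ell(O_i,\nm{out}_i),
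\]
which is within $4L$ of $nP+3P/2+i$. The difference between $3P/2+i$ and the slot of $O_i$ is $P/4+i$ for $i<P/2$, and $i-P/4$ for $i\geq P/2$. Both lie in $[P/4,3P/4]$. By Claim~\ref{clm:transfer}, $y'$ fires iff output bit $i$ of block $n$ is $1$.

Every round has this form for exactly one pair $(n,i)$. Hence $y$ is the output of the transducer with lag
\[
D=\ell(x,x')+3P/2+\eta+\ell(y',y)\in[P,2P].
\]

\paragraph{Size and Warm-Up.}
There are $(2P+1)P+6L+2J=O(P^2)$ stages, each with $O(1)$ neurons and $O(1)$ stored bits. The chains and the controller have $O(P^2)$ neurons. The circuit and its registers have $O(S+P)$. The program runs $\poly(P)$ trials of $\poly(P)$ rounds each, so it halts $\poly(P)$ rounds after the doublet of $\nm{wake}$.

\subsection{Obtaining the Doublet}\label{sec:wake}

To complete the proof of Theorem~\ref{thm:main}, we must make $\nm{wake}$ fire exactly one doublet.

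\paragraph{Doublet Mode.}
Let $\nm{wake}=[x-\nm{shut}^-\geq1]$, where $\nm{shut}$ is a control bit that the first instruction turns on for good. The gate relays the initial doublet and blocks all input spikes after the warm-up. The doublet also passes through $x'$, but it does so before any strobe fires, and has no effect there.

\paragraph{Coin Mode.}
Let $\xi$ be the random neuron. We use it to find, with certainty, a stage that doubles. Add a second controller, whose token is the spike of a neuron that fires only in round $0$. One of its ports is the input $p$ of a single extra stage $(k,k',a,f)$. The oscillators of this stage are driven by the inhibitory gates
\[
z=[\xi+\gamma\geq2],\qquad z'=[\xi+\gamma'\geq2],
\]
where $\gamma$ and $\gamma'$ are control bits of the second controller.

To \emph{shake} $k$, turn $\gamma$ on, idle, and turn it off. Let $\tau$ be the last round in which a spike of $\gamma$ reaches $z$. The last spike of $z$ is in round $\tau$ with probability $1/2$, and in round $\tau-1$ with probability $1/4$. These events depend only on coins tossed after the shake began. So $k$ ends in each of its two phases with probability at least $1/4$, whatever happened before. We shake $k'$ in the same way. To \emph{probe}, request a spike from $p$ and watch $f$. The spikes of $p$ all have the same parity, so the table of Section~\ref{sec:lines} applies. The second controller runs the following program.
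\begin{enumerate}
\item Shake $k$, then shake $k'$, then probe. Repeat until $f$ stays silent.
\item Shake $k$ only, then probe. Repeat until $f$ fires.
\item Turn on a control bit $\nm{go}$, request one more spike from $p$, and halt.
\end{enumerate}
After step 1, the stage is in the silent entry of the table. Step 2 leaves $k'$ alone, so it ends only when $a$ doubles. Hence $\nm{wake}=[a+\nm{go}\geq2]$ fires exactly one doublet.

An iteration succeeds with probability at least $1/16$ in step 1, and at least $1/4$ in step 2. With probability at least $1-\delta$, the doublet therefore appears within $\poly(P)\log(2/\delta)$ rounds. This event does not depend on the input, and the coins have no later effect. Theorem~\ref{thm:main} follows.\qed

\section{Applications to Timers, Automata and Synchronizers}

\paragraph{Exact Timers (Pf.\ of Thm.~\ref{thm:timer}).}
The timer is a transducer with states $r\in\{0,\dots,t\}$, coded in binary. It writes $1$ iff $r>0$. It then moves to $t$ on input $1$, and to $\max\{r-1,0\}$ on input $0$. We give a block circuit of constant depth and size $O(P+\log t)$, with inputs $r$ and $x_0,\dots,x_{P-1}$.

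Output $i$ is $1$ iff $r>i$, or $x_j=1$ for some $j$ with $\max\{0,i-t\}\leq j<i$. This takes two gates.

For the next state, use one gate for each $j$ to test whether $x_j$ is the last spike of the block. In that case the next state is the constant $\max\{t-(P-1-j),0\}$. If the block has no spike, the next state is $\max\{r-P,0\}$. For $r\geq P$, bit $k$ of $r-P$ is the XOR of bit $k$ of $r$, bit $k$ of $P$, and the indicator of $r\bmod2^k<P\bmod2^k$. This indicator is a single threshold gate, and so is the test $r\geq P$. Each bit of the next state thus needs $O(1)$ further gates.

The depth $h$ is an absolute constant. Apply Theorem~\ref{thm:main} with $P=40hL$.\qed

\paragraph{Finite Automata (Pf.\ of Thm.~\ref{thm:automata}).}
We use the method of \cite{LF80}. Code a state by its indicator vector, with the coordinate of the rest state negated. Let $P$ be a power of two, and place a complete binary tree over the $P$ input bits. Going up the tree, compute at each node the $q\times q$ Boolean matrix of the state map on its interval. This is one matrix product per node, with $O(q^3)$ gates and depth two. Going down, compute the state at the start of each interval, with one matrix--vector product per node. The outputs and the final state follow in constant depth.

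The circuit has size $O(q^3P)$ and depth $h=O(\log P)$. Some power of two $P=O(L\log L)$ satisfies $P\geq40hL$, and Theorem~\ref{thm:main} applies.\qed

\paragraph{Synchronizers (Pf.\ of Cor.~\ref{cor:sync}).}
We use the network of Section~\ref{sec:sim} with the following circuit in place of the block circuit. Its state consists of a flag and a configuration of the synchronous network, and its $P$ output bits are $0$. The all-zero state persists until a block contains a spike. Then the flag is set and the initial configuration is loaded. Each later block advances the configuration by one round. This takes one layer of threshold gates, to which the constant inputs are wired with their original weights. The circuit has constant depth $h$ and size $O(n+P)$, and we take $P=40hL$. The induction of Section~\ref{sec:pipeline} applies unchanged, since it uses only the depth of the circuit and the fact that it maps zeros to zeros.

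After turning $\nm{run}$ on, the controller idles and then turns $\nm{test}$ on. This supplies the starting spike. The pulse generator is the AND of $\sigma_0$ and the flag in $Q$. The copy of a neuron $v$ is the AND of $\sigma_{P/2}$ and the bit of $v$ in $Q$. By Claim~\ref{clm:transfer}, these gates read $Q$ correctly at times $P$ and $3P/2$ of each block. So the pulses are exactly $P$ rounds apart. Counting them from $0$, the copy of $v$ fires between pulses $p$ and $p+1$ iff $v$ fires in round $p$ of the synchronous execution.\qed

\paragraph{Open Problems.}
We do not know whether the term $L^2$ in Theorem~\ref{thm:timer} is necessary, and we have not tried to minimize the warm-up. Plain preambles never allow an exact timer of even duration, while a doublet allows every duration. It would be interesting to classify the remaining preambles.

\appendix

\section{Missing Proofs for the Introduction}\label{app:intro}

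For a gate $v$ and a round $\tau\geq1$, Eq.~\eqref{eq:rule} has the form $v^\tau=F_\tau(v^{\tau-1})$, where the map $F_\tau:\{0,1\}\to\{0,1\}$ is determined by $I_v(\tau)$. If $w(v,v)\geq0$, this map is constant or the identity. If $w(v,v)<0$, it is constant or the negation.

\paragraph{Proof of Observation~\ref{obs:inhib}.}
Take $m$ and $m'$ as in the proof of Theorem~\ref{thm:lower}(2). Give latency $m$ to all edges other than self-loops, and put the last input spike in round $Wm$. We claim that every neuron has equal values in the last two rounds of each window. This holds for the input. For a gate, induction on the window shows that both rounds apply the same map $F$, and $F\circ F=F$ since there are no inhibitory self-loops. As in Claim~\ref{clm:stretch}, repeating the last round of each window $m'-m$ more times gives an execution with latencies $m'$. The rest of the proof is unchanged.\qed

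\paragraph{Proof of Observation~\ref{obs:parallel}.}
Give latency $L$ to all edges other than self-loops. Hard-wire the execution up to the end of the warm-up, and then supply the $T$ input bits followed by zeros. Divide the next $T+D$ rounds into windows of $L$ rounds.

Within a window, $I_v(\tau)$ depends only on earlier windows. So $F_\tau(0)$ and $F_\tau(1)$ are single threshold gates of values already computed. The value $v^\tau$ is determined by the last constant map in the window up to round $\tau$ and by its position. If there is no such map, it is determined by the value of $v$ before the window. Thus $v^\tau$ is an OR of at most $L+1$ AND gates. Each window costs constant depth and $O(NL^2)$ gates.\qed

\section{Missing Details for the Controller}\label{app:controller}

\paragraph{Proof of Lemma~\ref{lem:controller}.}
The state of the program consists of its variables, its array, its instruction pointer and $O(1)$ flags. One instruction is computed by a circuit of size $O(P^2)$ and depth $h'=O(\log P)$. Indeed, addressing takes one AND gate per array bit, reading and writing take $O(1)$ more gates per bit, and arithmetic takes $O(\log P)$ gates. Each state bit is kept in two registers. The \emph{first} takes its data from this circuit. The \emph{second} takes its data from the first, and is an input of the circuit.

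Let $G=(h'+10)L$. Form a ring of $4G$ relay gates $u_0,\dots,u_{4G-1}$, and let the token enter at $u_0$. It circulates unchanged, and every lap takes the same number $\Lambda\in[4G,4GL]$ of rounds. The first registers have strobe $u_G$, and the second registers have strobe $u_{2G}$.

Each hop takes at least one round. Hence the token reaches $u_G,u_{2G},u_{3G}$ and $u_0$ at least $G$ rounds apart, and it first reaches $u_G$ no earlier than round $G$. A register settles within $2L$ rounds, and the circuit within $(h'+1)L$ more. So the hypothesis of (R) holds at every strobe, and each lap executes one instruction. The second registers serve as control bits. By (R), they do not flicker when their value is rewritten.

A port is a gate $[u_{3G}+\nm{req}+\nm{even}\geq3]$. The flag $\nm{even}$ toggles in every lap, and a request keeps the port's flag $\nm{req}$ on for two consecutive laps. Both flags are stable while the token passes $u_{3G}$, so each request emits exactly one copy of the token. Any two copies start a multiple of $2\Lambda$ rounds apart.

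The sensor is a latch. It is set by the OR of the gates $[v+\nm{watch}_v\geq2]$, one for each designated neuron $v$, where $\nm{watch}_v$ is a control bit. It is cleared by the inhibitory copy of another control bit. To start watching $v$, the program makes $\nm{watch}_v$ the only watch bit that is on, idles, and turns the clearing bit on and then off.

The instruction circuit sees the sensor only through an AND with a flag $\nm{read}$. Changes of the sensor are therefore harmless while this flag is off. To read, the program idles for one instruction, turns the flag on, copies the result, turns the flag off, and idles once more. A spike of $v$ reaches the sensor within $3L$ rounds. So the sensor is constant while the flag is on, unless the first spike of $v$ occurs during these instructions.

The total number of neurons is $O(P^2+L\log P)=O(P^2)$.\qed

\end{document}
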